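# Sharp Bounds on the Number of Switches between the Objective and the Constraint in High-Dimensional Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Switching mirror descent solves nonsmooth convex problems with a functional constraint in an optimal number of oracle calls, but it may pass between the objective oracle and the constraint oracle at every step. We determine how far the number of these switches can be reduced. For a compact convex set and an arbitrary norm, let $v_S$ be the largest mean norm of an alternating sum of $S$ increments of a martingale in the set. Errors are measured relative to the bounds on the subgradients. With bounded stochastic subgradients and exact constraint values, $S$ switches suffice for any objective error above $v_S/S$ and any positive constraint tolerance. At error $2v_S/S$, our method retains the order of the number of calls of mirror descent and a duality gap bound free of the size of the dual solution. Conversely, on high Cartesian powers of the set, no randomized method with $S$ switches and subexponentially many calls guarantees a sum of the two errors below $v_S/(4S)$. Thus, in high dimension and with subexponentially many calls, a small error $\rho$ in both functions takes $\Theta(\rho^{-1}\ln n)$ switches on the simplex and the spectrahedron. On the $\ell_p$ ball, $1<p<\infty$, with constraint tolerance $o(\rho)$, it takes asymptotically $\max\{p-1,1/(p-1)\}/\rho$ switches.

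**Keywords:** mirror descent, constrained stochastic optimization, lower bounds, martingale transforms, UMD constant.

## 1. INTRODUCTION

In [1], Bayandina, Gasnikov, Gasnikova, and Matsievskii analyzed a stochastic mirror descent version of the switching scheme of [2, 3]. It follows a subgradient of the objective at nearly feasible points and a subgradient of the constraint elsewhere. For any norm and prox-function, it needs $O(M^2R^2/\varepsilon^2)$ steps, where $M$ bounds the subgradients and $R^2$ is the prox-size of the set. In the deterministic case, it also yields Lagrange multipliers, whose size does not enter the bound. Adaptive and strongly convex versions were studied in [4, 5].

The number of steps cannot be reduced in general. However, all these methods choose between the two functions anew at each step. Even for $f(x)=-x$ and $g(x)=x$ on a segment, the method of [1] alternates throughout its run. If the objective samples and the constraints are stored in different places, every alternation is a communication round. We ask how many alternations are necessary.

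For related Euclidean problems, the order $1/\varepsilon$ is known. Lower bounds for sums of functions were proved in [6, 7], and methods with $O(1/\varepsilon)$ communication rounds or projections were given in [8, 9]. We know of no corresponding answer for the arbitrary norms allowed in [1].

It turns out that the prox-function does not determine the answer. On the simplex, for example, the natural guess $MR/\varepsilon$ is too small by a factor of order $\sqrt{\ln n}$. The relevant quantity is the size of martingale transforms in the set.

In Section 2, we construct a primal–dual method with few switches. For a general norm, this is a result on oracle complexity only. For the Euclidean ball and the simplex, the auxiliary functions of the method are explicit.

In Section 3, we prove a lower bound on high Cartesian powers of any set. It matches the upper bound up to a constant factor in the accuracy whenever the relative tolerance for the constraint does not exceed that for the objective. In [1], these tolerances are equal.

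In Section 4, we discuss the origin of the techniques and work out examples. One shows that a constant fraction of the switches made in [1] can be unavoidable. In another, the asymptotically exact constant is Burkholder's constant.

## 2. A PRIMAL–DUAL METHOD WITH FEW SWITCHES

Let $Q$ be a compact convex set of diameter $D>0$ in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We study the problem

$$f(x)\to\min_{x\in Q,\ g(x)\le0},\qquad g=\max_{l=1,\dots,m}g_l, \tag{1}$$

with continuous convex $f$ and $g_l$. It is assumed feasible, with a solution $x_*$ and optimal value $f_*$. The dual function

$$\varphi(\lambda)=\min_{x\in Q}\Big\{f(x)+\sum_l\lambda_lg_l(x)\Big\}$$

satisfies $\varphi(\lambda)\le f_*$ for $\lambda\ge0$. As in [1], an $(\varepsilon_f,\varepsilon_g,\sigma)$-solution is a point of $Q$ at which $f-f_*\le\varepsilon_f$ and $g\le\varepsilon_g$ with probability at least $1-\sigma$.

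There are two oracles.

- The *objective oracle* returns a random vector $G$ with $\|G\|_*\le M_f$. Its mean, given the past, is a subgradient $\nabla f(x)$.
- The *constraint oracle* returns $g(x)$, an index $l=l(x)$ with $g_l(x)=g(x)$, and a random vector $G$ with $\|G\|_*\le M_g$. Its mean, given the past, is a subgradient $\nabla g_l(x)$.

A *switch* is a pair of consecutive calls to different oracles. Put

$$\rho_f=\varepsilon_f/M_f,\qquad \rho_g=\varepsilon_g/M_g .$$

Let $d$ be a continuous prox-function, 1-strongly convex on $Q$, with $\min_Qd=0$ and $\max_Qd=R^2$.

All martingales used to describe the geometry are defined on finite probability spaces. Set

$$v_S=\sup E\Big\|\sum_{k=1}^S(-1)^k(X_k-X_{k-1})\Big\|, \tag{2}$$

where the supremum is over martingales $X_0,\dots,X_S$ with values in $Q$. For $S\ge1$,

$$D/2\le v_S\le R\sqrt{2S}. \tag{3}$$

For the left inequality, move from the midpoint of a diameter to a random endpoint and stop. For the right one, strong convexity gives $\sum_kE\|X_k-X_{k-1}\|^2\le2R^2$, and the Cauchy–Schwarz inequality applies.

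We now describe the method. Fix an integer $S\ge1$ and $\theta\in(0,1/2]$, and put

$$\Theta=2R^2+D^2\ln\frac1\sigma,\qquad K=\Big\lceil\frac{20\,\Theta}{S\theta^2\rho_f^2}\Big\rceil,\qquad P=SK,\qquad J_{\max}=\Big\lfloor\frac{6\theta P\rho_f^2}{\rho_g^2}\Big\rfloor+1,$$

$$a=\frac{\theta\rho_f}{10},\qquad b=\frac{\rho_g}{6},\qquad h_f=\frac a{M_f},\qquad h_g=\frac b{M_g}.$$

The *schedule* $\delta_1,\dots,\delta_{2P}\in\{\pm1\}$ consists of $S+1$ blocks of lengths $K,2K,\dots,2K,K$. The sign is constant in each block and alternates between blocks, starting with $+1$. The partial sums $s_i=\delta_1+\dots+\delta_i$ satisfy $|s_i|\le K$ and $s_{2P}=0$.

On the set $Z=Q\times\{y:\|y\|_*\le1\}$, define

$$C_{2P}=0,\qquad C_{i-1}=\text{the convex envelope of }\ C_i(x,y)-a\delta_i\langle y,x\rangle. \tag{4}$$

Each $C_i$ is bounded and lower semicontinuous. By Carathéodory's theorem, each value of an envelope is attained by a finite convex combination. These functions do not depend on $f$ or $g$.

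The method keeps a position $i$ in the schedule and an affine function $H(x,y)$. Initially, $i=0$ and $H=0$. At step $k$, it finds

$$(x^k,y^k)\in\operatorname{Arg}\max_{(x,y)\in Z}\{H(x,y)-d(x)-C_i(x,y)\}. \tag{5}$$

It then calls the objective oracle at $x^k$ if $\delta_{i+1}=-1$, and the constraint oracle if $\delta_{i+1}=+1$. Let $G^k$ be the returned vector. The step is assigned to one of three sets, and the state is updated as follows.

| Set | Condition | Term added to $H$ | New position |
|---|---|---|---|
| $A$ | $\delta_{i+1}=-1$ | $h_f\langle G^k,x^k-x\rangle-a\langle y,x^k\rangle$ | $i+1$ |
| $I$ | $\delta_{i+1}=+1,\ g(x^k)\le\varepsilon_g$ | $a\langle y,x^k\rangle$ | $i+1$ |
| $J$ | $\delta_{i+1}=+1,\ g(x^k)>\varepsilon_g$ | $h_g\langle G^k,x^k-x\rangle$ | $i$ |

Let $N_A,N_I,N_J$ be the sizes of these sets. The method stops when $i=2P$ or $N_J=J_{\max}$. Writing $l(k)=l(x^k)$, it returns

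$$\bar x=\frac1{N_I}\sum_{k\in I}x^k,\qquad \lambda_l=\frac{h_g}{h_fN_I}\,\big|\{k\in J:\ l(k)=l\}\big|.$$

These are the output formulas of [1]. The difference is that the objective is sampled at one set of points and feasibility is checked at another. The variable $y$ accounts for the discrepancy between the two.

**Theorem 1.** *Suppose that $v_S/S\le(1-\theta)\rho_f$. The method makes at most $S$ switches, $P$ objective calls, and $P+J_{\max}$ constraint calls. With probability at least $1-\sigma$, we have $N_I\ge1$ and*

$$f(\bar x)-f_*\le f(\bar x)-\varphi(\lambda)\le\varepsilon_f,\qquad g(\bar x)\le\varepsilon_g .$$

**Proof.** Each block uses one oracle, so the counts follow from the construction. If $N_I\ge1$, then $g(\bar x)\le\varepsilon_g$ by convexity.

*Step 1.* The functions (4) satisfy

$$C_{i-1}\le C_i-a\delta_i\langle y,x\rangle,\qquad C_i\le as_i\langle y,x\rangle,\qquad C_0\ge-aKv_S. \tag{6}$$

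The first inequality holds by definition. The second follows by backward induction from $s_{2P}=0$.

For the third, expand the successive envelopes into convex combinations. This gives a martingale $(X_i,Y_i)$ in $Z$, started at $(x,y)$, with

$$C_0(x,y)=-aE\sum_i\delta_i\langle Y_i,X_i\rangle=-aE\Big\langle Y_{2P},\sum_i\delta_iX_i\Big\rangle\ge-aE\Big\|\sum_i\delta_iX_i\Big\|.$$

Choose one index $i_j$ from each block $j=0,\dots,S$. The vector $K^{-1}\sum_i\delta_iX_i$ is the average, over all these choices, of

$$X_{i_0}-2X_{i_1}+2X_{i_2}-\dots+(-1)^SX_{i_S}=\sum_{j=1}^S(-1)^j(X_{i_j}-X_{i_{j-1}}).$$

Each such vector has mean norm at most $v_S$, which proves (6).

*Step 2.* Let $\Phi$ be the function maximized in (5), and let $W$ be its maximum. Since $C_i$ is convex and $d$ is strongly convex,

$$\Phi(x,y)\le W-\tfrac12\|x-x^k\|^2 .$$

By the first inequality in (6), the function to be maximized after the update is at most $\Phi(x,y)+\langle e,x^k-x\rangle$. Here $e=h_fG^k-ay$, $ay$, or $h_gG^k$ for $k\in A$, $I$, or $J$, respectively. Hence $W$ increases by at most $2a^2$, $a^2/2$, or $b^2/2$.

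Initially, $W\le aKv_S$. At the end, $s_i=N_I-N_A$. The second inequality in (6) therefore gives, for all $(x,y)\in Z$,

$$\begin{aligned}&\sum_{k\in A}\langle h_fG^k-ay,x^k-x\rangle+a\sum_{k\in I}\langle y,x^k-x\rangle+h_g\sum_{k\in J}\langle G^k,x^k-x\rangle\\&\qquad\le R^2+aKv_S+a^2\big(2N_A+\tfrac12N_I\big)+\tfrac12b^2N_J.\end{aligned} \tag{7}$$

*Step 3.* We control the noise by the auxiliary sequence technique of [10]. Put $\zeta^k=h_f(\nabla f(x^k)-G^k)$ on $A$, $\zeta^k=h_g(\nabla g_{l(k)}(x^k)-G^k)$ on $J$, and $\zeta^k=0$ on $I$. Let

$$U=a^2N_A+b^2N_J,\qquad u^k=\arg\min_{u\in Q}\Big\{d(u)+\sum_{j<k}\langle\zeta^j,u\rangle\Big\}.$$

The argument of Step 2, without $y$ and $C_i$, gives $\sum_k\langle\zeta^k,u^k-x\rangle\le R^2+2U$ for all $x\in Q$.

The type of step $k$ is determined by the past. Given the past, $\langle\zeta^k,x^k-u^k\rangle$ has mean zero and lies in an interval of length $2aD$ on $A$ and $2bD$ on $J$. Hoeffding's lemma yields

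$$E\exp\Big\{D^{-2}\Big(\sum_k\langle\zeta^k,x^k-u^k\rangle-\frac U2\Big)\Big\}\le1 .$$

Thus, with probability at least $1-\sigma$,

$$\sum_k\langle\zeta^k,x^k-x\rangle\le R^2+\tfrac52U+D^2\ln\frac1\sigma\qquad\text{for all }x\in Q. \tag{8}$$

We work on this event. Adding (8) to (7) replaces each $G^k$ by its conditional mean.

*Step 4.* Suppose that $N_I\ge1$. Take $y=\nabla f(\bar x)/M_f$ and define

$$r(x)=f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle\in[0,2M_fD].$$

For $k\in A$, convexity gives

$$\langle\nabla f(x^k)-\nabla f(\bar x),x^k-x\rangle\ge r(x^k)-r(x)\ge-r(x).$$

The sum over $I$ is

$$\sum_{k\in I}\langle\nabla f(\bar x),x^k-x\rangle=N_I\big(f(\bar x)-f(x)+r(x)\big).$$

For $k\in J$, we have $\langle\nabla g_{l(k)}(x^k),x^k-x\rangle\ge\varepsilon_g-g_{l(k)}(x)$.

Note also that $N_A,N_I\le P$ and $b\rho_g-3b^2=\rho_g^2/12$. Moreover,

$$\Theta+aKv_S+5a^2P\le aP\rho_f\Big(\frac\theta2+(1-\theta)+\frac\theta2\Big)=aP\rho_f .$$

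Consequently, for all $x\in Q$,

$$h_fN_I\big(f(\bar x)-f(x)\big)-h_g\sum_{k\in J}g_{l(k)}(x)\le aP\rho_f+2aD(N_A-N_I)_+-\frac{\rho_g^2}{12}N_J. \tag{9}$$

If $N_I=0$, then $N_A=0$, and (9) holds with its first term omitted.

If the schedule was completed, then $N_A=N_I=P$. The right-hand side of (9) is then at most $h_fN_I\varepsilon_f$.

Otherwise, $N_J=J_{\max}$. By (3),

$$2aD(N_A-N_I)_+\le4aKv_S\le4aP\rho_f .$$

The right-hand side of (9) is then at most $\theta P\rho_f^2/2-J_{\max}\rho_g^2/12<0$. Taking $x=x_*$ shows that $N_I\ge1$.

In both cases, divide (9) by $h_fN_I$ and maximize over $x$. This gives $f(\bar x)-\varphi(\lambda)\le\varepsilon_f$. ∎

Take $\theta=1/2$ and the least admissible $S$. By (3), $S\le1+8R^2/\rho_f^2$. For $\rho_f,\rho_g\le D$, the total number of calls is therefore

$$O\Big(\Big(\frac{M_f^2}{\varepsilon_f^2}+\frac{M_g^2}{\varepsilon_g^2}\Big)\Big(R^2+D^2\ln\frac1\sigma\Big)\Big). \tag{10}$$

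This is of no larger order than the large-deviation bound of [1]. The number of switches does not depend on $M_g$, $\varepsilon_g$, $\sigma$, $m$, or the dual solution.

## 3. THE LOWER BOUND

In a fixed dimension, a method with enough calls can learn one function to any accuracy and then switch once. A lower bound must therefore limit the number of calls. We allow it to grow exponentially with the number of factors in a Cartesian power.

Equip $Q^B$ with the norm $\frac1B\sum_{i=1}^B\|x_i\|$ and the prox-function $\frac1B\sum_id(x_i)$, which is 1-strongly convex in this norm. The quantities $D$, $R$, and $v_S$ are the same for $Q^B$ as for $Q$. Thus Theorem 1 gives the same bounds for every $B$.

We say that a compact convex set $Q'$ with a norm $\|\cdot\|'$ *contains $B$ copies of $Q$* if there is an affine map $\iota:Q^B\to Q'$ such that

$$\|\iota x-\iota x'\|'\ge\frac1B\sum_{i=1}^B\|x_i-x_i'\| .$$

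The set $Q^B$ itself is an example. Below, $v_T$ and $D$ refer to $Q$.

**Theorem 2.** *Let integers $S\ge0$ and $T,N\ge1$ and a number $\gamma>0$ satisfy*

$$\rho_f+\rho_g+\gamma\le\frac{v_T}{S+2T+1}. \tag{11}$$

*Put $L=S+2$. Suppose that $Q'$ contains $B$ copies of $Q$, where*

$$B\ge128\,(LD/\gamma)^2\ln\big(8L(N+3)\big). \tag{12}$$

*Consider any randomized method on $Q'$ with at most $N$ calls and $S$ switches. There are convex functions $f,g$ with Lipschitz constants $M_f,M_g$, satisfying Slater's condition, for which its output violates $f-f_*\le\varepsilon_f$ or $g\le\varepsilon_g$ with probability at least $3/4$. This holds even if both oracles return the exact value and the whole subdifferential.*

**Proof.** Translate $Q$ so that $0\in Q$. By scaling the functions, we may take $M_f=M_g=1$. Put

$$c=\rho_f+\rho_g+\gamma/2,\qquad \tau=\gamma/(8L).$$

*Step 1: an oscillating pair of martingales.* We construct a martingale $(X_t,Y_t)_{t=0}^L$ in $Z$ such that

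$$E\langle Y_t,X_L\rangle=E\langle Y_t,X_t\rangle=\begin{cases}0,&t\text{ even},\\ c,&t\text{ odd}.\end{cases} \tag{13}$$

By (11), there is a martingale $\tilde X_0,\dots,\tilde X_T$ in $Q$ whose alternating sum in (2) has mean norm at least $c(S+2T+1)$. Let $\tilde Y_T$ be a norming functional of this sum, and let $\tilde Y_k$ be its conditional expectations. Set

$$c_k=E\langle\tilde Y_k,\tilde X_k\rangle-E\langle\tilde Y_{k-1},\tilde X_{k-1}\rangle=E\langle\tilde Y_T,\tilde X_k-\tilde X_{k-1}\rangle .$$

Then $\sum_k|c_k|\ge c(S+2T+1)$. Put $m_k=\lfloor|c_k|/(2c)\rfloor$ and $e_k=2(m_1+\dots+m_k)$, with $e_0=0$. We have $e_T>S+1$, so $e_T\ge L$.

We equalize the increments $c_k$ by a random change of time. Choose a uniform sign $\chi$ and indices $j_k\in\{0,\dots,m_k\}$, independent of each other and of the martingale. Each nonzero value of $j_k$ has probability $2c/|c_k|$. Define

$$t_k=\begin{cases}e_k,&j_k=0,\\ e_{k-1}+2j_k-1,&j_k\ge1,\ \chi c_k>0,\\ e_{k-1}+2j_k,&j_k\ge1,\ \chi c_k<0.\end{cases}$$

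These times are nondecreasing. Let $\nu(t)=|\{k:t_k\le t\}|$, and put

$$X_t=\tilde X_{\nu(t)},\qquad Y_t=\chi\tilde Y_{\nu(t)}.$$

This is a martingale when $\chi$ and all $j_k$ are revealed at time 0. Since $E\chi=0$,

$$E\langle Y_t,X_t\rangle=\sum_kc_k\,E\big[\chi\,\mathbf 1\{t_k\le t\}\big].$$

Given $j_k$, the event $\{t_k\le t\}$ depends on $\chi$ only if $j_k\ge1$ and $t=e_{k-1}+2j_k-1$. Such a value of $j_k$ contributes $\frac{2c}{|c_k|}\cdot\frac{|c_k|}2=c$ to the sum. Every odd $t\le L$ has exactly one such representation, and an even $t$ has none. This proves (13).

*Step 2: the random problem.* Take $B$ independent copies $(X^i_t,Y^i_t)$, and let $\mathcal F_t$ be their joint filtration. For $x\in Q^B$ and $0\le t\le L$, define

$$\ell_t(x)=\frac1B\sum_{i=1}^B\langle Y^i_t,x_i\rangle,\qquad \psi_t(x)=\begin{cases}\ell_t(x)-(t+1)\tau,&t\text{ even},\\ c-\ell_t(x)-(t+1)\tau,&t\text{ odd},\end{cases}$$

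and put $F_t=\max\{\psi_u:\ u\le t,\ u\equiv t \bmod 2\}$. These functions are 1-Lipschitz on $Q^B$. Extend them to the space containing $Q'$ by

$$\hat F_t(w)=\min_{x\in Q^B}\{F_t(x)+\|w-\iota x\|'\}. \tag{14}$$

Each $\hat F_t$ is convex, 1-Lipschitz, and $\mathcal F_t$-measurable.

Let $F^{\rm ev}$ and $F^{\rm od}$ be the functions $F_t$ with the largest even and the largest odd index. Their extensions (14) are the objective $f$ and the constraint $g$, respectively.

Put $z=(X_L^1,\dots,X_L^B)$. Suppose that

$$|\ell_t(z)-E\ell_t(z)|\le\tau,\qquad t=0,\dots,L. \tag{15}$$

Then (13) gives $f(\iota z)\le0$ and $g(\iota z)\le-\tau$. Hence Slater's condition holds and $f_*\le0$.

*Step 3: an auxiliary run.* Fix the random seed of the method. Treat its output as one more call to the oracle used last, or to the objective oracle if there were no calls.

Give the first call *level* 0 if it is an objective call, and level 1 otherwise. Increase the level by one at each switch. Objective calls then have even levels, constraint calls have odd levels, and all levels are at most $S+1=L-1$.

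In the auxiliary run, a call of level $t$ at $w$ is answered with the value and subdifferential of $\hat F_t$. Associate with this call the lexicographically least minimizer $x'$ in (14). The call is *good* if

$$|\ell_u(x')-\ell_t(x')|\le\tau\qquad\text{for all }t<u\le L. \tag{16}$$

Levels do not decrease. Therefore, the event that the $k$th call has level $t$ belongs to $\mathcal F_t$, and on this event $x'$ is $\mathcal F_t$-measurable.

Given $\mathcal F_t$, the difference in (16) is an average of $B$ independent centered variables, each in an interval of length at most $2D$. By Hoeffding's inequality, each inequality in (16) fails with probability at most $2\exp(-B\tau^2/(2D^2))$. The same bound applies to each inequality in (15).

There are at most $(N+1)L+L+1\le(N+3)L$ inequalities in total. By (12), with probability at least $3/4$, condition (15) holds and all calls are good.

*Step 4: the true run.* Consider a good call of even level $t$; the odd case is symmetric. For even $u>t$, (16) gives

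$$\psi_u(x')\le\psi_t(x')-\tau .$$

Thus $F^{\rm ev}=F_t$ near $x'$. It follows that $x'$ is a local, and hence global, minimizer in the formula defining $f(w)$. In particular, $f(w)=\hat F_t(w)$.

A vector $q$ belongs to $\partial\hat F_t(w)$ exactly when it is a subgradient of $\|\cdot\|'$ at $w-\iota x'$ and $x'$ minimizes $F_t(x)-\langle q,\iota x\rangle$ on $Q^B$. By convexity, the latter condition depends only on $F_t$ near $x'$. Hence $\partial f(w)=\partial\hat F_t(w)$.

So, if all calls are good, the true run coincides with the auxiliary run.

Now let $w$ be the output, with level $t$ and associated point $x'$. Again take $t$ even. We have

$$f(w)=F^{\rm ev}(x')+\|w-\iota x'\|'.$$

The triangle inequality and the Lipschitz property of $F^{\rm od}$ give

$$g(w)\ge F^{\rm od}(x')-\|w-\iota x'\|'.$$

Since $t+1\le L$, it follows from (16) that

$$f(w)+g(w)\ge\psi_t(x')+\psi_{t+1}(x')\ge c-(2L+2)\tau>\rho_f+\rho_g .$$

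As $f_*\le0$, one of the two accuracy requirements fails.

For every seed, the random problem thus satisfies Slater's condition and defeats the method with probability at least $3/4$. Averaging over the seed gives a fixed problem with the required properties. ∎

Define $S(\rho)=\min\{S\ge1:\ v_S\le\rho S\}$.

**Corollary.** *Let $\rho_g\le\rho_f<D/16$ and $\sigma\le1/2$. On every power $Q^B$, an $(\varepsilon_f,\varepsilon_g,\sigma)$-solution can be found with $S(\rho_f/2)$ switches and the number of calls (10). As $B\to\infty$, every method that guarantees such a solution with $e^{o(B)}$ calls needs at least $S(8\rho_f)$ switches.*

**Proof.** The first assertion is Theorem 1 with $\theta=1/2$. For the second, put $S=T=S(8\rho_f)-1$. By (3), $S\ge1$. By the definition of $S(8\rho_f)$,

$$\frac{v_S}{3S+1}\ge\frac{v_S}{4S}>2\rho_f\ge\rho_f+\rho_g .$$

Hence Theorem 2 applies for large $B$. ∎

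## 4. CONCLUDING REMARKS

Remarks 1 and 2 identify the ideas taken from earlier work. Remarks 3 and 4 concern implementation and the limits of the results.

**Remark 1.** Step (5) is dual averaging [11] on the product of the primal and dual spaces. The encoding of a martingale inequality by special functions is Burkholder's method [12], which was brought into online learning in [13]. The relation between prox-functions and martingale inequalities, of which (3) is the easy direction, is studied in [14]. Regularizers coupling primal and dual variables were used by Sherman [15] for bilinear games.

**Remark 2.** In Theorem 2, later affine pieces are hidden by concentration and increasing offsets, as in Nemirovski's lower bound for parallel methods [16]. Dividing the odd and even links of a chain between two functions goes back to [6, 7]. The new ingredient is the construction of the chain from an arbitrary martingale transform, by means of (13).

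**Remark 3.** The envelopes (4) need not be easy to compute, but the proof uses only their convexity, lower semicontinuity, and (6). Suppose that a continuous function $\Psi$ on $Z$ takes values in $[-V,0]$, where $V\ge D/2$, and that both functions $\Psi\pm\langle y,x\rangle$ are convex. Then

$$C_i=aK\Psi+as_i\langle y,x\rangle$$

is convex, because $|s_i|\le K$. It satisfies (6) with $V$ in place of $v_S$, and so Theorem 1 holds with the same replacement.

For the Euclidean unit ball, take $\Psi=(\|x\|_2^2+\|y\|_2^2)/2-1$ and $V=1$. For the simplex in $\mathbb R^n$ with the $\ell_1$ norm, take a regularizer of the form used in [15]:

$$\Psi(x,y)=\sum_{j=1}^n\Big(4x_j\ln x_j+\frac12x_jy_j^2\Big)-\frac12,\qquad V=4\ln n+\frac12 .$$

Indeed, the Hessian of $4x\ln x+xy^2/2\pm xy$ has a positive diagonal and determinant $4-(y\pm1)^2\ge0$ for $x>0$ and $|y|\le1$.

**Remark 4.** Theorem 1 involves $\rho_f$, whereas Theorem 2 involves $\rho_f+\rho_g$. The bounds do not match when $\rho_g\gg\rho_f$, and we leave this regime open.

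Examples 1 and 2 evaluate the bounds for standard sets. In both, $\sigma=1/2$.

**Example 1.** Consider the simplex in $\mathbb R^n$ with the $\ell_1$ norm and the entropy prox-function, so that $R^2=\ln n$. Let $n$ be sufficiently large, and let

$$\rho_f=\rho_g=\rho\in[n^{-1/16},\,1/48].$$

*Among methods with at most $\exp(n^{1/8})$ calls, the least number of switches is $\Theta(\rho^{-1}\ln n)$. This order is attained with $O(\rho^{-2}\ln n)$ calls.*

The upper bound follows from Remark 3.

For the lower bound, put $T=\lfloor\frac12\log_2n\rfloor$, and let $Q$ be the simplex with $2^T$ vertices. Start with all coordinates. At each step, split the remaining coordinates into two halves and discard one half at random. The uniform distribution $X_k$ on the remaining coordinates is a martingale in $Q$.

On each of the $2^{T-k}$ coordinates discarded at step $k$, the alternating sum in (2) has absolute value

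$$2^{-T}\Big|1+2\sum_{i=1}^{k-1}(-2)^i\Big|\ge2^{-T}\,\frac{2^{k+1}-1}{3}\ge2^{k-1-T}.$$

Summing over $k$ gives $v_T\ge T/2$.

The map $\iota x=(x_1,\dots,x_B,0)/B$ places $B=\lfloor\sqrt n\rfloor$ copies of $Q$ in the original simplex. For $S=\lfloor T/(16\rho)\rfloor$, we have $S+2T+1\le T/(8\rho)$. Thus (11) holds with $\gamma=2\rho$. The right-hand side of (12) is $O(n^{3/8}\ln^2n)$, so Theorem 2 applies.

For $\rho=1/48$, this lower bound has the order $M^2R^2/\varepsilon^2$ of the entire iteration count. Therefore, *in terms of $M$, $R$, and $\varepsilon$ alone, the order of the number of switches in [1] cannot be improved*. For small $\rho$, our method improves it by a factor of order $1/\rho$.

The same conclusions hold for positive semidefinite $n\times n$ matrices of unit trace, with the nuclear norm and matrix entropy. The lower bound holds because the diagonal matrices form a simplex. For the upper bound, Randrianantoanina [17] proved that the UMD constant of the nuclear norm (defined in Example 2) is $O(\ln n)$. This gives $v_S=O(\ln n)$.

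**Example 2.** Let $\mathcal X$ be a finite-dimensional normed space, and let $1<p<\infty$. The UMD constant $\beta=\beta_p(\mathcal X)$ is the least number such that

$$\Big\|\sum_k\pm\Delta_k\Big\|_{L_p(\mathcal X)}\le\beta\,\Big\|\sum_k\Delta_k\Big\|_{L_p(\mathcal X)}$$

for all martingale difference sequences $\Delta_k$ and all fixed signs. The same constant is obtained from martingales on the cubes $\{\pm1\}^j$ with the coordinate filtration [18, Chapter 4].

Consider the unit ball of $\ell_p^n(\mathcal X)$. Let $S_n$ be the least number of switches among methods with at most $\exp(\sqrt n)$ calls.

*For every $\eta\in(0,1)$, there is $T=T(\eta,p,\mathcal X)$ such that, for any fixed $\rho_f,\rho_g>0$ and all sufficiently large $n$,*

$$\frac{(1-\eta)\beta}{\rho_f+\rho_g}-2T-1\le S_n\le\frac\beta{\rho_f}+1. \tag{17}$$

For the upper bound, apply the UMD inequality in each coordinate, averaging over the sign of the initial term. Summing the $p$th powers gives $v_S\le\beta$. Theorem 1 then applies with $S=\lfloor\beta/\rho_f\rfloor+1$ and some $\theta>0$ independent of $n$. By John's theorem, there is a quadratic prox-function with $R^2=O(n)$, so the number of calls is $O(n)$.

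For the lower bound, take a martingale $\xi_k$ on $\{\pm1\}^j$ whose final value has $L_p$ norm 1 and which has a signed transform of $L_p$ norm at least $(1-\eta)\beta$. Define

$$X_k(\omega)=\big(2^{-j/p}\,\xi_k(\omega\omega')\big)_{\omega'\in\{\pm1\}^j}\in\ell_p^{2^j}(\mathcal X),$$

where $\omega\omega'$ is the coordinatewise product. This is a martingale in $\omega$.

For every $\omega$, the norms of $X_k(\omega)$ and of its transform equal the corresponding $L_p$ norms for $\xi$. Inserting zero increments makes the signs alternate. Hence the unit ball $Q$ of $\ell_p^{2^j}(\mathcal X)$ satisfies $v_T\ge(1-\eta)\beta$ for some $T$.

The map $\iota x=B^{-1/p}(x_1,\dots,x_B,0)$ places $B=\lfloor n/2^j\rfloor$ copies of $Q$ in the unit ball of $\ell_p^n(\mathcal X)$. For each $S$ below the left-hand side of (17), condition (11) holds with a positive $\gamma$ independent of $n$. Condition (12) holds for large $n$. This proves (17).

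Now let first $n\to\infty$, and then $\rho_f\to0$ with $\rho_g=o(\rho_f)$. The optimal number of switches is asymptotic to $\beta_p(\mathcal X)M_f/\varepsilon_f$. By Burkholder's theorem [12], $\beta_p(\mathbb R)=\max\{p-1,1/(p-1)\}$. On the unit ball of $\ell_p^n$, the optimal number of switches in this regime is therefore

$$(1+o(1))\,\max\Big\{p-1,\frac1{p-1}\Big\}\,\frac{M_f}{\varepsilon_f}.$$
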